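# Exact Leading Terms for Gradient-Variation and Small-Loss Regret on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized online convex optimization, $N$ agents on a graph compete with the best fixed decision for the sum of their losses. The best known bounds in terms of the gradient variation $V$ and the comparator loss $F$ describe the network by its spectral gap $\rho$. They are known to be tight only on cycles, and only up to logarithmic factors. For smooth convex losses, we determine the dimension-free minimax regret of every agent on every connected graph, up to an additive term independent of the horizon, $V$ and $F$. The value is an explicit function of $V$, $F$ and the agent's hop distances. For strongly convex losses, we determine the exact coefficient of $\log\min\{V,F\}$. Both upper bounds follow from one argument, which bounds the regret through the error of a single forecast of the cumulative gradient. As a consequence, the network parameter $\rho^{-1/2}\log N$ in earlier bounds improves to $\rho^{-1/2}\log(1+N\sqrt\rho)$, and this is optimal.

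## 1 Introduction

In decentralized online convex optimization (D-OCO) (Yan et al., 2012; Hosseini et al., 2013), $N$ agents occupy the vertices of a graph. In each round, every agent commits to a decision, sees its own loss function, and exchanges messages with its neighbors. An agent is charged for the sum of all local losses, although it learns about distant losses only after a delay.

Wan et al. (2024; 2025) found the worst-case regret for this problem up to logarithmic factors. Anonymous (2026) then gave bounds that improve on easy loss sequences. For $L$-smooth convex losses with gradients bounded by $G$ on a domain of radius $R$, their algorithm DOFTRL-GT has regret

$$\mathcal O\Big(NBR(G+LR)+NR\min\big\{B^{3/2}\sqrt{V_T},\sqrt{BLF_T}\big\}\Big),\qquad B=\Theta(\rho^{-1/2}\log N). \tag{1}$$

Here $V_T$ is the gradient variation and $F_T$ is the comparator loss. They also proved a logarithmic bound for strongly convex losses, and lower bounds on the cycle.

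Three gaps remain. The upper and lower bounds differ by as much as $(\log N)^{3/2}$. On other graphs, (1) can be loose by a power of $N$. Finally, the lower bounds constrain $V_T$ and $F_T$ separately, so they do not say what is possible when both are small. We therefore ask:

> *What is the minimax regret of a given agent on a given network, when both the gradient variation and the comparator loss are bounded?*

| | Convex | $\alpha$-strongly convex | Lower bound |
|---|---|---|---|
| Anonymous (2026) | $\mathcal O(NR\min\{B^{3/2}\sqrt V,\sqrt{BLF}\})$ | $\mathcal O\big(\frac{NB(G+\alpha R)^2}{\alpha}\log\min\{V,F\}\big)$ | cycles, up to logarithms |
| This paper | $\Psi_i(V,F)$ | $(1+o(1))\,C_i\log\min\{V,F\}$ | every graph and agent, same constant |

Table 1: Regret when $V_T\le V$ and $F_T\le F$, without additive terms that are independent of $T$, $V$ and $F$. The quantities $\Psi_i$ and $C_i$ are defined in (2) and (3).

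**Contributions.** Let $d_{ij}=\max\{1,\operatorname{dist}(i,j)\}$, and let $D=\max_{i,j}d_{ij}$ be the diameter. For $\varphi\in[0,1]$, put $s_m=1+\varphi+\dots+\varphi^{m-1}$ and define

$$\Gamma_i(\varphi)=\sum_{j=1}^N\sum_{m=1}^{d_{ij}}s_m^2,\qquad \Psi_i(V,F)=R\min_{\varphi\in[0,1]}\sqrt{N\,\Gamma_i(\varphi)\big(\varphi V+2(1-\varphi)^2LF\big)}, \tag{2}$$

$$S_i=\sum_{j=1}^N\sqrt{d_{ij}},\qquad C_i=\frac{G^2S_i^2}{2N\alpha}. \tag{3}$$

- Section 3 gives an algorithm with regret at most $\Psi_i(V,F)+23NDR(G+LR)$ for convex losses. For strongly convex losses, its leading coefficient is arbitrarily close to $C_i$. These bounds imply those of Anonymous (2026), under the same assumptions on the losses.
- Section 4 shows that neither $\Psi_i$ nor $C_i$ can be reduced, for any agent on any graph, even by randomized algorithms with unlimited messages.
- Section 5 derives the optimal dependence on $N$ and $\rho$, including the logarithm. It also gives a cheaper method that attains this dependence without knowing $V$ or $F$.

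### 1.1 Related Works

**Decentralized online optimization.** The closest work is Anonymous (2026), which combines optimism and gradient tracking with the blocked accelerated gossip of Wan et al. (2024; 2025). We use its assumptions and adapt one of its hard loss functions. Other recent results cover unknown delays (Qiu et al., 2026a), exp-concave losses (Qiu et al., 2026b) and compression (Yang et al., 2026). Their bounds depend on the horizon and the spectral gap. Relaying information along shortest paths is an established idea, used offline by Scaman et al. (2017) and for a different notion of regret by van der Hoeven et al. (2021).

**Problem-dependent learning and delays.** Gradient-variation bounds originate with Chiang et al. (2012), and small-loss bounds for smooth losses with Srebro et al. (2010). Optimism under delay is studied by Flaspohler et al. (2021), Hsieh et al. (2022) and Esposito et al. (2026). The last of these pays for stale gradients by regularizing toward several past decisions. One term of our potential serves the same purpose.

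**Minimax algorithms.** Abernethy et al. (2008) solved the centralized linear and strongly convex games, and our strongly convex lower bound builds on their quadratic losses. The last-step minimax rule is due to Forster (1999) and Takimoto & Warmuth (2000). Moroshko & Crammer (2013) choose weights that make its inner problem concave. Maximizing over all disturbances consistent with the observations is standard in $H_\infty$ control (Başar & Bernhard, 1995). We combine these ideas and show that the required concavity reduces to a bound on one forecast error.

## 2 Preliminaries

All norms are Euclidean. In round $t\in[T]$, agent $i$ plays $x_{t,i}\in\mathcal X\subset\mathbb R^n$, receives $f_{t,i}:\mathbb R^n\to\mathbb R$, and exchanges messages with its neighbors once. Hence

$$x_{t,i}\text{ depends only on the random seed and the losses }f_{s,j}\text{ with }s\le t-d_{ij}. \tag{4}$$

Let $u^\star$ minimize $\sum_{t,j}f_{t,j}$ over $\mathcal X$. Define $\mathrm{Reg}_T(i)=\sum_{t,j}\big(f_{t,j}(x_{t,i})-f_{t,j}(u^\star)\big)$ and $\mathrm{Reg}_T=\max_i\mathrm{Reg}_T(i)$. The two measures of difficulty are

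$$F_T=\frac1N\sum_{t,j}f_{t,j}(u^\star),\qquad V_T=\frac1N\sum_{t\ge2}\sum_j\sup_{x\in\mathcal X}\|\nabla f_{t,j}(x)-\nabla f_{t-1,j}(x)\|^2.$$

Fix $R,G,L>0$ and $0\le\alpha\le L$.

**Assumption 1.** $\mathcal X$ is closed and convex, and $0\in\mathcal X\subseteq\{x:\|x\|\le R\}$.

**Assumption 2.** On $\mathcal X$, each $f_{t,j}$ is $\alpha$-strongly convex (convex if $\alpha=0$) and satisfies $\|\nabla f_{t,j}\|\le G$.

**Assumption 3.** On $\mathbb R^n$, each $f_{t,j}$ is nonnegative and has an $L$-Lipschitz gradient.

**Assumption 4.** The graph is connected and known to the agents. Its mixing matrix $W$ is symmetric, stochastic and positive semidefinite, with gap $\rho=1-\sigma_2(W)>0$. The positive off-diagonal entries of $W$ correspond to the edges.

The last condition is arranged by deleting edges of weight zero. Evaluating a loss $f$ at $x-\nabla f(x)/L$ and using Assumption 3 gives the self-bounding inequality $\|\nabla f(x)\|^2\le2Lf(x)$.

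**Minimax regret.** Given $n$, $\mathcal X$ and $T$, take the infimum over algorithms of the largest value of $\mathbb E\,\mathrm{Reg}_T(i)$ over admissible sequences with $V_T\le V$ and $F_T\le F$. Let $\mathcal R_i^\alpha(V,F)$ be the supremum of this value over $n$, $\mathcal X$ and $T$.

**Communication.** The lower bounds use only (4). The algorithms relay sums along shortest paths, and Lemma 1 implements this using only the gossip operation $v\mapsto Wv$.

## 3 Last-Step Minimax with Relayed Forecasts

We describe the procedure that serves one agent $i$, and abbreviate $x_t=x_{t,i}$ and $d_j=d_{ij}$. Running one copy per agent gives all the guarantees simultaneously. The procedure has three components.

**Query points.** Split time into blocks of $D$ rounds, with first rounds $\mathcal B=\{1,D+1,2D+1,\dots\}$. Let $\pi(t)$ be the first round of the block preceding that of $t$. In the first block, set $\pi(t)=0$, with $x_0=0$. Every agent can know $y_t=x_{\pi(t)}$ by round $t$. Define

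$$g_{t,j}=\nabla f_{t,j}(y_t),\qquad g_t=\sum_jg_{t,j},\qquad w_t=1+D\,\mathbf 1\{t\in\mathcal B\},\qquad M=\sum_{t\le T}w_t\|x_t-y_t\|^2.$$

**Forecasts and a gradient model.** Agent $j$ forecasts $\sum_{s\le t}g_{s,j}$ by a fixed linear combination $\widehat G_{t,j}$ of its gradients up to round $t-d_j$. The sum $\widehat G_t=\sum_j\widehat G_{t,j}$ reaches agent $i$ before round $t$.

A *model* writes each gradient as a fixed linear combination $g_{t,j}(\theta)$, with scalar coefficients, of finitely many latent vectors $\theta_r\in\mathbb R^n$. Each latent vector has a scale $p_r>0$, and the *energy* of $\theta$ is $\mathcal E(\theta)=\sum_r\|\theta_r\|^2/p_r$. We say that $\theta$ *represents* a run if $g_{t,j}(\theta)=g_{t,j}$ for all $t,j$. Our models can represent every run, so they do not restrict the adversary. Gradients and latent vectors with nonpositive time index are zero.

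The forecast error is linear in $\theta$. Define $b_{t,r}$ and $\gamma_t\ge0$ by

$$\sum_{s\le t}g_s(\theta)-\widehat G_t(\theta)=\sum_rb_{t,r}\theta_r,\qquad \gamma_t^2=\sum_rp_rb_{t,r}^2. \tag{5}$$

By Cauchy–Schwarz, this error has norm at most $\gamma_t\sqrt{\mathcal E(\theta)}$.

**Decisions.** Let $\Theta_t=\{\theta:\widehat G_s(\theta)=\widehat G_s\text{ for all }s\le t\}$ be the affine space of explanations for the forecasts received. Given parameters $\beta,\mu\ge0$, define

$$\begin{aligned}\Phi_t(u,\theta)={}&\sum_{s\le t}\Big[\langle g_s(\theta),x_s-u\rangle-\frac{N\alpha}2\|y_s-u\|^2+\frac\mu2w_s\|x_s-y_s\|^2\Big]\\&+\frac\mu2\sum_{s:\,\pi(s)\le t<s}w_s\|u-y_s\|^2-\frac12\mathcal E(\theta)-\frac{\beta+4D\mu}2\|u\|^2.\end{aligned} \tag{6}$$

We call the second sum *pending*. It covers future rounds whose query points are already fixed.

> **Algorithm 1** (copy serving agent $i$). In round $t$:
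> 1. Agent $i$ plays a point $x_t\in\mathcal X$ that minimizes $\max_{u\in\mathcal X,\,\theta\in\Theta_t}\Phi_t(u,\theta)$.
> 2. Each agent $j$ evaluates $g_{t,j}$ and forms $\widehat G_{t+d_j,j}$.
> 3. Forecasts move one edge toward $i$ and are added where they meet. If $t\in\mathcal B$, agent $i$ starts broadcasting $x_t$.

Eliminating $\theta$ by least squares turns Step 1 into a convex–concave quadratic problem on $\mathcal X\times\mathcal X$. Each copy uses one gradient per agent per round and $\mathcal O(1)$ vectors per message. Running all $N$ copies is more expensive than DOFTRL-GT, and Proposition 1 gives a cheaper alternative.

### 3.1 Regret Guarantees

For convex losses, let $\varphi$ attain the minimum in (2), and write $\Gamma=\Gamma_i(\varphi)$. The latent vectors are $\delta_{t,j}$, with scale $p$, and $\chi_{t,j}$ for $t\in\mathcal B$, with scale $q$. We set $\chi_{t,j}=0$ for $t\notin\mathcal B$. The model and forecast are

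$$g_{t,j}=\varphi g_{t-1,j}+\delta_{t,j}+\chi_{t,j},\qquad \widehat G_{t,j}=\sum_{s\le t-d_j}g_{s,j}+(\varphi+\dots+\varphi^{d_j})\,g_{t-d_j,j}. \tag{7}$$

Put $\lambda=(1-\varphi)^2L$, $U=\varphi V+2\lambda F$, $\omega=R^{-1}\sqrt{NU/\Gamma}$ and $\vartheta=1-\varphi+1/D$. The parameters are

$$q=\frac{G+LR}{DR},\qquad p=\omega+3\lambda+\vartheta q,\qquad \beta=p\Gamma+qND^2,\qquad \mu=4NL. \tag{8}$$

**Theorem 1.** *Let Assumptions 1–4 hold with $\alpha=0$, and let $V,F>0$. Whenever $V_T\le V$ and $F_T\le F$, Algorithm 1 with (7) and (8) satisfies*

$$\mathrm{Reg}_T(i)\le\Psi_i(V,F)+23\,NDR(G+LR).$$

The choices $\varphi=1$ and $\varphi=0$ in (2) give

$$\Psi_i\le R\min\Bigg\{\sqrt{NV\sum_j\frac{d_j(d_j+1)(2d_j+1)}6},\ \sqrt{2NLF\sum_jd_j}\Bigg\}\le NR\min\big\{D^{3/2}\sqrt V,\sqrt{2DLF}\big\}.$$

So gradient variation is governed by the third moment of the distances, and small loss by the first. Since $D=\mathcal O(B)$ by Corollary 5, Theorem 1 implies (1).

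An interior $\varphi$ can beat both endpoints. On a complete graph with $V=2LF$, the value $\Psi_i$ is $\sqrt3/2$ times either endpoint value. If the losses may be negative, the proof with $\varphi=1$ still gives the gradient-variation bound.

For strongly convex losses, fix an integer $k\ge1$. Put $c_k=(k+1)(k+3)$, $t_0=16kDL/\alpha$, $\beta=N\alpha t_0$ and $\mu=(c_k+1)NL$. With $\chi$ again supported on $\mathcal B$, use

$$\begin{gathered}g_{t,j}=e_{t,j}+\sum_{s\le t}(\delta_{s,j}+\chi_{s,j}),\qquad \widehat G_{t,j}=\sum_{s\le t-d_j}g_{s,j}+\frac{d_j}{kD}\sum_{s=t-d_j-kD+1}^{t-d_j}g_{s,j},\\ \mathcal E(\theta)=\sum_{t,j}\frac{(1+3/k)S_i\sqrt{d_j}\,\|e_{t,j}\|^2+c_kND^2\big(D\|\delta_{t,j}\|^2+\|\chi_{t,j}\|^2\big)}{N\alpha(t+t_0)}.\end{gathered} \tag{9}$$

These choices involve neither $V_T$ nor $F_T$.

**Theorem 2.** *Let Assumptions 1–4 hold with $\alpha>0$. Algorithm 1 with (9) satisfies*

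$$\mathrm{Reg}_T(i)\le\Big(1+\frac7k\Big)C_i\log\Big(1+\min\Big\{\frac{DV_T}{G^2},\frac{\alpha F_T}{DG^2}\Big\}\Big)+224k^2\,\frac{NDLG^2}{\alpha^2}.$$

Because $C_i\le NDG^2/(2\alpha)$ and $D=\mathcal O(B)$, the case $k=1$ already implies the bound in Theorem 2 of Anonymous (2026).

### 3.2 Proof Sketch

The comparator $u$ and the explanation $\theta$ interact in (6) only through $\langle\sum_{s\le t}g_s(\theta),u\rangle$. Along $\Theta_t$, the cumulative gradient can change only through the forecast error. Hence $\Phi_t$ is jointly concave as soon as $\gamma_t^2\le\beta+N\alpha t$.

The minimax theorem then lets the learner choose after seeing $u$. The reply $x_t=u$ incurs no new regret, so the maximum of the potential never increases. Lemma 2 turns this into

$$\mathrm{Reg}_T(i)+\frac{\mu-NL}2M\le\frac12\mathcal E(\theta)+\frac{\beta+4D\mu}2\|u^\star\|^2 \tag{10}$$

for every $\theta$ that represents the run. Forecast errors are never summed over time, so overlapping delays are not charged repeatedly.

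**Convex losses.** Changes of the loss are assigned to $\delta$, and changes of the query point to $\chi$. The first kind produces $\Psi_i$. The second occurs once per block and is absorbed by the multiple of $M$ in (10).

**Strongly convex losses.** The representation in (10) can be chosen in hindsight. Early gradients are charged by their size, which produces the logarithm. Later gradients are charged to $V_T$ or $F_T$, at bounded total cost.

## 4 Lower Bounds

Both results hold on every connected graph and for randomized algorithms. Their proofs are in Appendix D.

### 4.1 Convex Losses

**Theorem 3.** *Let $\alpha=0$ and $V,F>0$.*

*(a) For every agent $i$ and every $\varepsilon>0$, there is a cube $\mathcal X$ on which the following holds for all sufficiently large $T$. Every algorithm has an admissible loss sequence with $V_T\le V$, $F_T\le F$ and $\mathbb E\,\mathrm{Reg}_T(i)\ge\Psi_i(V,F)-\varepsilon$.*

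*(b) For some agent $i$ and every $T\ge3D$, the same conclusion holds on a suitable cube with the lower bound $\Omega\big(NR\min\{G\sqrt{DT},D^{3/2}\sqrt V,\sqrt{DLF}\}\big)$.*

Theorems 1 and 3 together give

$$\Psi_i(V,F)\ \le\ \mathcal R_i^0(V,F)\ \le\ \Psi_i(V,F)+23\,NDR(G+LR).$$

### 4.2 Strongly Convex Losses

**Theorem 4.** *Let $\alpha>0$ and $\varepsilon\in(0,1)$, and fix an agent $i$. There is an integer $n_0$ such that, for all $T\ge n>n_0$, the following holds on a ball in $\mathbb R^n$. Every algorithm has an admissible loss sequence with $V_T\le4G^2n$, $F_T\le G^2n/(2\alpha)$ and*

$$\mathbb E\,\mathrm{Reg}_T(i)\ge(1-\varepsilon)^2\,C_i\log\frac{n+1}{n_0+1}.$$

Take $n=\lfloor\min\{V/4,2\alpha F\}/G^2\rfloor$. Since $k$ and $\varepsilon$ are arbitrary, Theorems 2 and 4 give

$$\mathcal R_i^\alpha(V,F)=(1+o(1))\,C_i\log\min\{V,F\}\qquad\text{as }\min\{V,F\}\to\infty.$$

## 5 Applications

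The two results of this section are proved in Appendix E.

**Optimal dependence on the spectral gap.** Let $B_\star=\rho^{-1/2}\log(1+N\sqrt\rho)$.

**Corollary 5.** *Every network has $D=\mathcal O(B_\star)$. Conversely, for every $\rho$ below an absolute constant and every even $m\ge4$, some network with gap $\rho$ has $N\sqrt\rho=\Theta(m)$ and $D=\Theta(B_\star)$. Consequently,*

$$\max_i\Psi_i=\mathcal O\big(NR\min\{B_\star^{3/2}\sqrt V,\sqrt{B_\star LF}\}\big),\qquad \max_iC_i=\mathcal O(NB_\star G^2/\alpha),$$

*and both bounds are tight on these networks.*

Thus the factors of $\log N$ in the leading terms of (1) are necessary in the worst case when $\rho\ge N^{-2+c}$ for a fixed $c>0$. They are unnecessary on the cycle. There, as $N\to\infty$, the two endpoint values in (2) are asymptotic to $RN^{5/2}\sqrt{V/96}$ and $RN^{3/2}\sqrt{LF/2}$, and $C_i\sim N^2G^2/(9\alpha)$.

On particular graphs the gain is polynomial. A star has $D=2$, but one of its edges has weight at most $1/(N-1)$, which forces $\rho=\mathcal O(1/N)$. Theorem 1 then improves the gradient-variation term of (1) by a factor of order at least $N^{3/4}$.

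**A low-cost method for the worst agent.** If only the order of $\mathrm{Reg}_T$ matters, standard tools suffice. We combine exact aggregation with mini-batching (Dekel et al., 2012) and interleaving (Weinberger & Ordentlich, 2002). Wan (2025) gives related reductions based on approximate gossip.

**Proposition 1.** *Suppose that a centralized algorithm queries one gradient per round, at its decision, and has regret at most $r(V_T,F_T)$ under Assumptions 1–3, where $r\ge0$ is nondecreasing. Then a decentralized algorithm with the same query pattern and $\mathcal O(1)$ vectors per message satisfies*

$$\mathrm{Reg}_T\le4ND\big[r\big(12DV_T,F_T/(2D)\big)+GR\big].$$

For example, simulate the doubling algorithm of Anonymous (2026, Proposition 1) on two identical agents with $\rho=1$. This gives $r(V,F)=\mathcal O(R(G+LR)+R\min\{\sqrt V,\sqrt{LF}\})$. Proposition 1 then yields (1) with $D$ in place of $B$, without knowledge of $V_T$ or $F_T$.

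## 6 Conclusion

Hop distances determine the leading term of gradient-variation and small-loss regret, including its constant, for every agent on every network. The exact values concern the worst case over dimension and horizon, and Theorem 1 uses the budgets $V$ and $F$. We have not determined the optimal additive term. It also remains open whether all agents can attain their individual values at once with one gradient per round.

## A Auxiliary Results

### A.1 Exact Relaying by Gossip

**Lemma 1.** *Step 3 of Algorithm 1 can be implemented by one multiplication by $W$ per round, with six vectors per message. It delivers $\widehat G_t$ to agent $i$, and $y_t$ to every agent, before round $t$.*

*Proof.* Let layer $\ell$ consist of the agents at distance $\ell$ from $i$. For $j$ in layer $\ell\ge1$, let $a_j>0$ be the total weight of its edges to layer $\ell-1$.

Three slots carry sums inward. To forward a vector $v_j$, agent $j$ writes $v_j/a_j$ in slot $\ell\bmod3$ and zero in the other two. After multiplication by $W$, the agents of layer $\ell-1$ read this slot. Edges join equal or adjacent layers, so only layer $\ell$ contributes. The readings therefore add up to the sum of the $v_j$ over layer $\ell$.

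In round $t$, agent $j$ forwards $\widehat G_{t+\ell,j}$ plus its reading from round $t-1$. Both concern round $t+\ell$. By induction, agent $i$ obtains $\sum_{j\ne i}\widehat G_{t+1,j}$ in round $t$, and it adds its own forecast.

Three further slots carry the broadcast. The agents of layer $\ell-1$ write their common vector in slot $(\ell-1)\bmod3$, and each $j$ in layer $\ell$ divides its reading by $a_j$. A broadcast takes at most $D$ rounds, and $t-\pi(t)\ge D$ after the first block. ∎

### A.2 The Regret Inequality

We use the following case of Sion's (1958) theorem. If $K$ is compact and convex, $Y$ is convex, and $h$ is continuous and convex–concave on $K\times Y$, then $\min_K\sup_Yh=\sup_Y\min_Kh$.

**Lemma 2.** *If $\gamma_t^2\le\beta+N\alpha t$ for all $t\in[T]$, then (10) holds for every $\theta$ that represents the run.*

*Proof.* We have $1\le s-\pi(s)\le2D-1$. Thus the pending sum involves fewer than $2D$ consecutive rounds, at most two of which lie in $\mathcal B$. Its weights add up to at most $4D$. Let $\Phi_t^\star$ be the supremum of $\Phi_t$ over $\mathcal X\times\Theta_t$. Since $y_s=0$ in the first block, $\Phi_0^\star\le0$.

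Fix $t\ge1$. The potential is convex in $x_t$, which enters only through a linear term and squared norms with nonnegative weights.

Let $(v,\zeta)$ be a direction with $\zeta$ parallel to $\Theta_t$. Then $\widehat G_t(\zeta)=0$, so (5) gives $\|\sum_{s\le t}g_s(\zeta)\|\le\gamma_t\sqrt{\mathcal E(\zeta)}$. The quadratic part of $\Phi_t$ in this direction is therefore at most

$$\gamma_t\sqrt{\mathcal E(\zeta)}\,\|v\|-\tfrac12\mathcal E(\zeta)-\tfrac12(\beta+N\alpha t)\|v\|^2\le0.$$

Hence $\Phi_t$ is jointly concave on $\mathcal X\times\Theta_t$.

Now substitute $x_t=u$. The new linear term vanishes, and so do the new pending terms, which are those with $\pi(s)=t$. The term $\frac\mu2w_t\|u-y_t\|^2$ was already pending in $\Phi_{t-1}$. Thus

$$\Phi_t\big|_{x_t=u}=\Phi_{t-1}-\tfrac{N\alpha}2\|y_t-u\|^2\le\Phi_{t-1}.$$

Step 1, Sion's theorem and $\Theta_t\subseteq\Theta_{t-1}$ give

$$\Phi_t^\star=\sup_{u\in\mathcal X,\,\theta\in\Theta_t}\ \min_{x_t\in\mathcal X}\Phi_t\le\Phi_{t-1}^\star.$$

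A representing $\theta$ lies in $\Theta_T$, so $\Phi_T(u^\star,\theta)\le0$. Finally, smoothness and strong convexity at $y_t$ give

$$f_{t,j}(x_t)-f_{t,j}(u^\star)\le\langle g_{t,j},x_t-u^\star\rangle+\tfrac L2\|x_t-y_t\|^2-\tfrac\alpha2\|y_t-u^\star\|^2.$$

Sum over $t$ and $j$, use $w_t\ge1$, and discard the nonnegative pending sum in $\Phi_T$. This proves (10). ∎

### A.3 Gradient Increments

Set $\Delta_{1,j}=J_{1,j}=0$. For $t\ge2$, write $g_{t,j}-g_{t-1,j}=\Delta_{t,j}+J_{t,j}$, where

$$\Delta_{t,j}=\nabla f_{t,j}(y_t)-\nabla f_{t-1,j}(y_t),\qquad J_{t,j}=\nabla f_{t-1,j}(y_t)-\nabla f_{t-1,j}(y_{t-1}).$$

The vector $J_{t,j}$ vanishes unless $t\in\mathcal B$. For $t\in\mathcal B\setminus\{1\}$, we have $y_t-y_{t-1}=x_{t-D}-y_{t-D}$ and $w_{t-D}\ge D$. Therefore

$$\sum_{t,j}\|\Delta_{t,j}\|^2\le NV_T,\qquad NG^2+\sum_{t,j}\|J_{t,j}\|^2\le H:=NG^2+\frac{NL^2M}D. \tag{11}$$

## B Proof Details for Theorem 1

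In model (7), represent the run by $\chi_{1,j}=g_{1,j}$, $\delta_{1,j}=0$ and, for $t\ge2$,

$$\chi_{t,j}=\varphi J_{t,j},\qquad \delta_{t,j}=g_{t,j}-\varphi(g_{t-1,j}+J_{t,j}).$$

Put $Q^2=\sum_{t,j}\|\delta_{t,j}\|^2$. By (11), $\mathcal E(\theta)\le Q^2/p+H/q$. The next lemma bounds $Q$ without losing a constant factor in the main term.

**Lemma 3.** *Let $P^2=\sum_{t,j}\big(\varphi\|\Delta_{t,j}\|^2+(1-\varphi)^2\|g_{t,j}\|^2\big)$. Then $Q\le P+\sqrt{\vartheta H}$.*

*Proof.* For all vectors $a$ and $b$,

$$\|a-\varphi b\|^2=\varphi\|a-b\|^2+(1-\varphi)\|a\|^2-\varphi(1-\varphi)\|b\|^2. \tag{12}$$

Take $a=g_{t,j}$ and $b=g_{t-1,j}+J_{t,j}$, and use $\|b\|^2\ge\|g_{t-1,j}\|^2-2\|g_{t-1,j}\|\|J_{t,j}\|$. Summing and telescoping gives

$$Q^2\le P^2+\varphi(1-\varphi)NG^2+2\sum_j\sum_{t\in\mathcal B,\,1<t\le T}\varphi(1-\varphi)\|g_{t-1,j}\|\,\|J_{t,j}\|. \tag{13}$$

Fix a pair $(t,j)$ in the last sum, and let $I$ be the block ending at $t-1$. Put $X^2=\sum_{r\in I}\|g_{r,j}\|^2$ and $Y^2=\sum_{r\in I}\|\Delta_{r,j}\|^2$. The query point is constant on $I$, so for every $s\in I$,

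$$\|g_{t-1,j}\|^2\le\|g_{s,j}\|^2+\sum_{r=s+1}^{t-1}\big(\|g_{r,j}\|+\|g_{r-1,j}\|\big)\|\Delta_{r,j}\|\le\|g_{s,j}\|^2+2XY.$$

Average over $s\in I$ and use $\varphi^2\le\sqrt\varphi\le1$ to obtain

$$\varphi^2(1-\varphi)^2\|g_{t-1,j}\|^2\le\frac{(1-\varphi)^2X^2}D+2(1-\varphi)^2\sqrt\varphi\,XY\le\vartheta\big((1-\varphi)^2X^2+\varphi Y^2\big).$$

Over all pairs $(t,j)$, the right-hand sides add up to at most $\vartheta P^2$. Cauchy–Schwarz in (13) now gives $Q^2\le P^2+\vartheta H+2P\sqrt{\vartheta H}$. ∎

*Proof of Theorem 1.* Write $\mathrm{Reg}=\mathrm{Reg}_T(i)$, $\Psi=\Psi_i(V,F)$ and $E=NDR(G+LR)$. We may assume $\mathrm{Reg}>0$. By the choice of $\omega$, we have $NU/\omega=R^2\Gamma\omega=\Psi$.

*Forecast error.* Unrolling (7) gives

$$\sum_{s\le t}g_{s,j}-\widehat G_{t,j}=\sum_{m=1}^{d_j}s_m\big(\delta_{t-m+1,j}+\chi_{t-m+1,j}\big).$$

At most one of these rounds lies in $\mathcal B$, and $s_m\le D$. Hence $\gamma_t^2\le p\Gamma+qND^2=\beta$, and Lemma 2 applies.

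*Energy.* We have $\|g_{t,j}-\nabla f_{t,j}(x_t)\|\le L\|x_t-y_t\|$. Self-bounding gives $\sum_{t,j}\|\nabla f_{t,j}(x_t)\|^2\le2L(NF_T+\mathrm{Reg})$. Applying Minkowski's inequality to $P$, together with (11) and Lemma 3, yields

$$Q\le\sqrt{NU+2\lambda\,\mathrm{Reg}}+\sqrt{\lambda NLM}+\sqrt{\vartheta H}.$$

Apply Cauchy–Schwarz with the splitting $p=(\omega+2\lambda)+\lambda+\vartheta q$:

$$\frac{Q^2}p\le\frac{NU+2\lambda\,\mathrm{Reg}}{\omega+2\lambda}+NLM+\frac Hq.$$

Since $H/q\le NDRG+NLM$, it follows that

$$\mathcal E(\theta)\le\Psi+\frac{2\lambda\,\mathrm{Reg}}{\omega+2\lambda}+3NLM+2NDRG. \tag{14}$$

*Regularization.* The bounds $(1-\varphi)s_m\le1$ and $s_m\le D$ imply $\lambda\Gamma\le NDL$ and $\vartheta\Gamma\le2ND^2$. Also $qND^2R^2=E$. Therefore

$$(\beta+4D\mu)R^2\le\Psi+19NDLR^2+3E. \tag{15}$$

Insert (14) and (15) into (10). The multiples of $M$ cancel, leaving $\mathrm{Reg}\le\Psi+11E+\lambda\,\mathrm{Reg}/(\omega+2\lambda)$. Rearranging gives

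$$\mathrm{Reg}\le\Big(1+\frac\lambda{\omega+\lambda}\Big)(\Psi+11E)\le\Psi+\lambda\Gamma R^2+22E\le\Psi+23E.\qquad∎$$

## C Proof Details for Theorem 2

*Forecast error.* In model (9), the error of agent $j$ is $\sum_sa_sg_{s,j}$. Here $a_s=1$ on the last $d_j$ rounds up to $t$, $a_s=-d_j/(kD)$ on the preceding $kD$ rounds, and $a_s=0$ elsewhere. These coefficients sum to zero.

The squared coefficients of the vectors $e_{s,j}$ add up to at most $(1+1/k)d_j$. The coefficient of $\delta_{r,j}$ and of $\chi_{r,j}$ is $\sum_{s\ge r}a_s\in[0,D]$. It vanishes outside a window of $(k+1)D$ rounds, which contains at most $k+1$ elements of $\mathcal B$. The scales increase with time, so

$$\gamma_t^2\le N\alpha(t+t_0)\Big[\frac{k+1}{k+3}+\frac{2(k+1)}{c_k}\Big]=\beta+N\alpha t.$$

Strong convexity and $0\in\mathcal X$ give $\|u^\star\|\le2G/\alpha$. Put $E'=NDLG^2/\alpha^2$, and note that $NDG^2/\alpha\le E'$ and $c_k\le8k^2$. Lemma 2 gives

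$$\mathrm{Reg}_T(i)+\tfrac12c_kNLM\le\tfrac12\mathcal E(\theta)+104k^2E'. \tag{16}$$

Both representations below have $e_{t,j}=g_{t,j}$ and $\delta_{t,j}=\chi_{t,j}=0$ up to some round $\tau$. These rounds contribute at most

$$(1+3/k)\,C_i\sum_{t\le\tau}\frac1{t+t_0}\le(1+3/k)\,C_i\log(1+\tau/t_0) \tag{17}$$

to $\mathcal E(\theta)/2$. If $\tau\ge T$, there are no later rounds to consider.

*Gradient variation.* Let $\tau=D\lfloor DV_T/G^2\rfloor$, so that $\tau+1\in\mathcal B$. Set $e_{t,j}=0$ for $t>\tau$. In round $\tau+1$, take $\chi=g$ and $\delta=0$. Afterwards take $\chi=J$ and $\delta=\Delta$.

We have $\tau+t_0\ge\max\{D^2V_T/G^2,\,DL/\alpha\}$. By (11), the rounds after $\tau$ contribute at most

$$\frac{c_kD^2(DNV_T+H)}{2\alpha(\tau+t_0)}\le c_k\frac{NDG^2}\alpha+\frac12c_kNLM.$$

Since $\tau/t_0\le DV_T/G^2$, inequalities (16) and (17) give

$$\mathrm{Reg}_T(i)\le(1+3/k)\,C_i\log(1+DV_T/G^2)+112k^2E'.$$

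*Small loss.* Assume $\mathrm{Reg}_T(i)>0$. Take $e=g$ and $\delta=\chi=0$ throughout, and let $\tau=\lfloor LF_T/G^2\rfloor$. Smoothness and self-bounding give

$$\sum_{t,j}\|g_{t,j}\|^2\le4L\big(NF_T+\mathrm{Reg}_T(i)\big)+2NL^2M.$$

Since $(1+3/k)S_i\sqrt{d_j}\le4ND$, the rounds after $\tau$ contribute at most

$$\frac{2D\sum_{t,j}\|g_{t,j}\|^2}{\alpha(\tau+1+t_0)}\le\frac{8NDG^2}\alpha+\frac{\mathrm{Reg}_T(i)}{2k}+\frac{NLM}{4k}.$$

Also $\tau/t_0\le\alpha F_T/(DG^2)$. By (16) and (17),

$$\Big(1-\frac1{2k}\Big)\mathrm{Reg}_T(i)\le\Big(1+\frac3k\Big)C_i\log\Big(1+\frac{\alpha F_T}{DG^2}\Big)+112k^2E'.$$

Finally, $(1-\frac1{2k})^{-1}\le1+\frac1k\le2$ and $(1+\frac1k)(1+\frac3k)\le1+\frac7k$. Both representations describe the same run, so the smaller of the two bounds holds. ∎

## D Proof Details for Lower Bounds

In each construction, $\sigma_1,\dots,\sigma_n$ are independent uniform signs. The bounds on $V_T$ and $F_T$ hold for every outcome. A lower bound on the regret averaged over the signs therefore holds for some fixed loss sequence.

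### D.1 Proof of Theorem 3

A *profile* is a finitely supported array $h_{j,k}\ge0$, indexed by $j\in[N]$ and $k\in\mathbb Z$, that vanishes for $k\le0$. Define

$$\mathcal V(h)=\sum_{j,k}(h_{j,k}-h_{j,k-1})^2,\qquad \mathcal F(h)=\sum_{j,k}h_{j,k}^2,\qquad \Lambda(h)=\sum_j\sum_{k\le d_j}h_{j,k}.$$

**Lemma 4.** *Let $h$ vanish for $k>K$. Suppose that $\max h\le G\sqrt n$ and $T\ge n(D+K+1)$. Let $r=R/\sqrt n$ and $\mathcal X=[-r,r]^n$. Every algorithm has an admissible loss sequence with*

$$V_T=\mathcal V(h)/N,\qquad F_T=\mathcal F(h)/(2LN),\qquad \mathbb E\,\mathrm{Reg}_T(i)\ge R\Lambda(h).$$

*Proof.* We use the one-sided Huber loss of Anonymous (2026, proof of Theorem 5), with a slope that varies over agents and time. For $a\ge0$, let $\psi_a(s)=\int_{-\infty}^s\min\{a,L\max\{v,0\}\}\,dv$. This function is nonnegative, convex and $L$-smooth, and $\psi_0=0$. For $|x|\le r$,

$$\psi_a(r+a/L+x)=a(r+x)+a^2/(2L).$$

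Use $n$ episodes of $D+K+1$ rounds, followed by zero losses. Let $\tau_z$ be the $(D+1)$-st round of episode $z$. In round $t$ of this episode, set

$$a_{t,j}=h_{j,\,t-\tau_z+d_j}/\sqrt n,\qquad f_{t,j}(x)=\psi_{a_{t,j}}\big(r+a_{t,j}/L+\sigma_zx^{(z)}\big).$$

On $\mathcal X$, the gradient is $a_{t,j}\sigma_z$ times the $z$-th basis vector, so its norm is at most $G$. Each episode runs through the whole profile, starting and ending at zero. This gives the value of $V_T$. The point $-r\sigma$ minimizes every loss on $\mathcal X$, which gives the value of $F_T$.

The regret is the sum of the nonnegative terms $a_{t,j}(r+\sigma_zx_{t,i}^{(z)})$. The loss $f_{s,j}$ does not involve $\sigma_z$ when $s\le\tau_z-d_j$. By (4), $x_{t,i}$ is independent of $\sigma_z$ for $t\le\tau_z$. These rounds of episode $z$ contribute $r\Lambda(h)/\sqrt n$ in expectation. Summing over the $n$ episodes proves the lemma. ∎

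*Proof of part (a).* Let $\Lambda^\star$ be the supremum of $\Lambda(h)$ over profiles with $\mathcal V(h)\le NV$ and $\mathcal F(h)\le2LNF$. By Lemma 4 with $n$ large, it suffices to show $R\Lambda^\star\ge\Psi_i(V,F)$.

This is a convex program with finite value and two constraints, and $h=0$ satisfies both strictly. Lagrange duality (Luenberger, 1969, §8.6) therefore gives

$$\Lambda^\star=\min_{a,b\ge0}\Big\{aNV+2bLNF+\sup_h\big[\Lambda(h)-a\mathcal V(h)-b\mathcal F(h)\big]\Big\}.$$

The pair $(0,0)$ gives $+\infty$. Any other pair equals $c\,(\varphi,(1-\varphi)^2)$ for some $c>0$ and $\varphi\in[0,1]$. By (12),

$$a\mathcal V(h)+b\mathcal F(h)=c\sum_{j,k}(h_{j,k}-\varphi h_{j,k-1})^2.$$

For an integer $\ell\ge1$, choose

$$h_{j,k}=\varphi h_{j,k-1}+\frac{s_{d_j-k+1}}{2c}\quad(1\le k\le d_j),\qquad h_{j,d_j+k}=h_{j,d_j}\varphi^k\max\{1-k/\ell,0\}\quad(k\ge1).$$

Then $\Lambda(h)=\Gamma_i(\varphi)/(2c)$, and the penalty is at most $\Gamma_i(\varphi)/(4c)+c\sum_jh_{j,d_j}^2/\ell$. Letting $\ell\to\infty$ shows that the expression in braces is at least

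$$cN\big(\varphi V+2(1-\varphi)^2LF\big)+\frac{\Gamma_i(\varphi)}{4c}\ge\frac{\Psi_i(V,F)}R,$$

where the last step is the AM–GM inequality. ∎

*Proof of part (b).* Let $\ell=\lceil D/2\rceil$. Among two agents at distance $D$, one has $d_{ij}\ge\ell$ for at least $N/2$ agents $j$. Call it $i$. For every $j$, take $h_{j,k}=a\max\{0,\min\{k,2\ell-k\}\}$. This profile vanishes for $k>D$ and satisfies

$$\max h=a\ell,\qquad \mathcal V(h)=2N\ell a^2,\qquad \mathcal F(h)\le N\ell^3a^2,\qquad \Lambda(h)\ge N\ell^2a/4.$$

Apply Lemma 4 with $n=\lfloor T/(3D)\rfloor$ and $a=\min\{G\sqrt n/\ell,\sqrt{V/(2\ell)},\sqrt{2LF/\ell^3}\}$. ∎

### D.2 Proof of Theorem 4

Put $G'=(1-\varepsilon)G$ and $b=G'S_i/(N\alpha)$. Choose $n_0\ge D$ so large that $r=b/\sqrt{n_0}$ is at most $\min\{R,\varepsilon G/(2\alpha)\}$. Let $\mathcal X$ be the centered ball of radius $r$.

For $n_0<s\le n$, let $\xi_s$ be $\sigma_s$ times the $s$-th basis vector. Set $\xi_s=0$ for all other $s$. Define

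$$h_{t,j}=\frac{G'}{\sqrt{d_j}}\sum_{s=t}^{t+d_j-1}\xi_s,\qquad z_t=-b\sum_{s<t}\frac{\xi_s}s,\qquad f_{t,j}(x)=\frac\alpha2\Big\|x-z_t+\frac{h_{t,j}}\alpha\Big\|^2,$$

and let $u=z_{n+1}$.

*Admissibility.* Orthogonality gives $\|h_{t,j}\|\le G'$ and $\|z_t\|\le r$. Gradients on $\mathcal X$ are thus bounded by $2\alpha r+G'\le G$, and losses by $G^2/(2\alpha)$. After round $n$, every loss equals $\frac\alpha2\|x-u\|^2$. The bounds on $V_T$ and $F_T$ follow.

*The learner.* The loss $f_{s,j}$ involves only signs of index at most $s+d_j-1$. By (4), $x_{t,i}$ involves only signs of index less than $t$, and the same is true of $z_t$. The vector $h_{t,j}$ has mean zero and involves only signs of index at least $t$. Hence $\mathbb Ef_{t,j}(x_{t,i})\ge\|h_{t,j}\|^2/(2\alpha)$, where the right-hand side is deterministic.

*The comparator.* We have $u-z_t=-b\sum_{s\ge t}\xi_s/s$. Let $A=\sum_{s=n_0+1}^n1/s$. Each nonzero $\xi_s$ appears in $h_{t,j}$ for exactly $d_j$ rounds $t$, and in $u-z_t$ for exactly $s$ rounds. Therefore

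$$\sum_{t,j}\Big[f_{t,j}(u)-\frac{\|h_{t,j}\|^2}{2\alpha}\Big]=\sum_{t,j}\Big[\langle h_{t,j},u-z_t\rangle+\frac\alpha2\|u-z_t\|^2\Big]=-bG'S_iA+\frac{N\alpha b^2}2A.$$

The right-hand side equals $-(1-\varepsilon)^2C_iA$, and $A\ge\log\frac{n+1}{n_0+1}$. ∎

## E Proof Details for Applications

### E.1 Proof of Corollary 5

*Upper bound on $D$.* We use the standard polynomial argument for distances between vertex sets (see Chung et al., 1996). If $\rho=1$, then $D=1$, so assume $\rho<1$.

Let $A$ and $A'$ be the balls of radius $\lfloor D/4\rfloor$ around two agents at distance $D$. Each has at least $D/4$ vertices, and their distance exceeds $k=\lceil D/2\rceil-1$. With $T_k$ the Chebyshev polynomial, let

$$P(x)=T_k\Big(\frac x{1-\rho}\Big)\Big/\,T_k\Big(\frac1{1-\rho}\Big).$$

Then $P(1)=1$, and $|P|\le2(1+\sqrt\rho)^{-k}$ on $[0,1-\rho]$. Thus

$$0=\mathbf 1_A^\top P(W)\mathbf 1_{A'}\ge\frac{|A||A'|}N-2(1+\sqrt\rho)^{-k}\sqrt{|A||A'|}.$$

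It follows that $(1+\sqrt\rho)^{D/2}\le16N/D$. Put $x=D\sqrt\rho$. Since $1+\sqrt\rho\ge2^{\sqrt\rho}$, we get $2^{x/2}-1\le x2^{x/2}\le16N\sqrt\rho$. Hence $D\le2\rho^{-1/2}\log_2(1+16N\sqrt\rho)$.

*Tightness.* For every even $m\ge4$, there is a cubic graph on $m$ vertices whose Laplacian gap is at least an absolute constant $c_0>0$ (see Hoory et al., 2006). Replace each edge by a path of $k$ edges. The new graph has $N=\Theta(mk)$ and $D=\Omega(k\log m)$.

Assign each new vertex $v$ to an endpoint $b(v)$ of its path, and assign each original vertex to itself. Each original vertex receives at most $3k$ vertices. For a function $\psi$ on the vertices, let $\mathcal D$ be the sum of its squared differences across edges. Let $\bar\psi$ be its mean over the original vertices. Cauchy–Schwarz along the paths and the gap of the cubic graph give

$$\sum_v\big(\psi(v)-\psi(b(v))\big)^2\le k^2\mathcal D,\qquad \sum_v\big(\psi(b(v))-\bar\psi\big)^2\le3k^2\mathcal D/c_0.$$

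So the new Laplacian $\mathcal L$ has gap $\lambda_2\ge c_1/k^2$, where $c_1=(2+6/c_0)^{-1}$.

For $\rho\le c_1/6$, take $k=\lfloor\sqrt{c_1/(6\rho)}\rfloor$ and $W=I-(\rho/\lambda_2)\mathcal L$. Degrees are at most three and $\rho/\lambda_2\le1/6$, so $W$ satisfies Assumption 4 with gap $\rho$. This network has $N\sqrt\rho=\Theta(m)$ and $D=\Theta(B_\star)$.

*Regret.* The upper bounds follow from $d_{ij}\le D$. For the lower bounds, take the agent $i$ from Theorem 3(b), for which $S_i=\Omega(N\sqrt D)$. This gives the claim for $C_i$. For $\Psi_i$, combine Theorems 1 and 3(b) at budgets $(cV,cF)$ and let $T\to\infty$. Since $\Psi_i(cV,cF)=\sqrt c\,\Psi_i(V,F)$, dividing by $\sqrt c$ and letting $c\to\infty$ removes the additive term. ∎

### E.2 Proof of Proposition 1

Use blocks of $2D$ rounds. Throughout block $z$, all agents play a common point and query their gradients there. Let $\ell_z$ be the average of the $2DN$ local losses in the block. It satisfies Assumptions 2 and 3.

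A fixed root runs one copy of the centralized algorithm on the odd blocks and another on the even blocks. The relaying in Lemma 1 brings the gradient of $\ell_z$ to the root within $D$ rounds. It distributes the next decision within $D$ further rounds, in time for block $z+2$.

Let $\bar f_t=\frac1N\sum_jf_{t,j}$. The difference $\nabla\ell_z-\nabla\ell_{z-2}$ is a combination, with coefficients in $[0,1]$, of at most $6D$ increments $\nabla\bar f_s-\nabla\bar f_{s-1}$ from blocks $z-2,z-1,z$. Each increment is used at most twice by a given copy. By Cauchy–Schwarz and Jensen's inequality, each copy faces variation at most $12DV_T$. By nonnegativity, its comparator loss is at most $F_T/(2D)$.

The complete blocks therefore contribute at most $2\cdot2DN\cdot r(12DV_T,F_T/(2D))$ to the regret. A final incomplete block contributes at most $4NDGR$. ∎
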